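# ESTIMATING CORRELATION FROM HIGHS AND LOWS: A PROOF BY SYMMETRY

Claude

*Autonomous unpublished manuscript*

Rogers and Zhou (2008) found the best estimator of the correlation of two Brownian log prices among those which are bilinear in the two assets' high, low and closing values and unbiased at correlations −1, 0 and 1. Their derivation solves a constrained minimization involving a 9 × 9 matrix of moments. This paper gives a short, self-contained proof of the full result. Reflection and time reversal supply an orthogonal basis, in which the problem is to minimize a sum of two squares given the sum of the two numbers. The one nontrivial moment required is obtained from an elementary integral.

**1. Introduction.** A day's high and low prices carry information which its opening and closing prices miss. Parkinson (1980), Garman and Klass (1980) and Rogers and Satchell (1991) used this information to estimate the volatility of one asset. Rogers and Zhou (2008) used it to estimate the correlation of two, and showed that, for independent assets, the best estimator in a natural class has half the variance of the product of the two returns.

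Their proof is the only one we know. It starts from a quoted table of Brownian moments, builds the 9 × 9 matrix of second moments of the available products, and expresses the optimal weights through the inverse of this matrix and two Lagrange multipliers. The remaining algebra, described there as lengthy, is omitted. Since the answer has only two terms, it is natural to ask whether the calculation can be avoided.

It can, by describing each path through its return, its range and the difference between the two wicks of its candlestick. These variables are not new. Popov (2016) interprets the Rogers–Zhou estimator in terms of the wick difference, and Simsek (2025) uses return, range and asymmetry in estimating spot covariances (we have seen only the abstract of the first paper and excerpts of the second). Reflection and time reversal were used by Garman and Klass (1980) and Meilijson (2011) to reduce the number of terms in a volatility estimator. The moment we need appears in Garman and Klass (1980), and is equivalent to the second moment of the range found by Feller (1951). We derive it by stopping at an independent exponential time, a standard device used in this setting by Rogers and Satchell (1991) and Rogers and Shepp (2006). Our contribution is to use the two symmetries to diagonalize the variance and all three unbiasedness conditions *simultaneously*.

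In Section 2, we state the theorem and prove it from textbook properties of a single Brownian motion. We then note what else the proof shows.

**2. Minimizing the variance.** Let $(X_1,X_2)$ be a two-dimensional Brownian motion started at the origin, with zero drift, unit variances and correlation $\rho$, and write $E_\rho$ for expectation. Thus $X_1$ and $X_2$ are independent when $\rho=0$, and $X_2=\pm X_1$ when $\rho=\pm1$. For $i=1,2$, put

$$H_i\equiv\max_{0\le t\le1}X_i(t),\qquad L_i\equiv\min_{0\le t\le1}X_i(t),\qquad S_i\equiv X_i(1).$$

An estimator is *cross-quadratic* if it is a linear combination of the nine products having one factor from $\{H_1,L_1,S_1\}$ and one from $\{H_2,L_2,S_2\}$.

THEOREM 1 [Rogers and Zhou (2008)]. *Let $b=2\log2-1$. Every cross-quadratic estimator $\hat\rho$ such that*

$$E_\rho[\hat\rho]=\rho\qquad(\rho=-1,0,1)\tag{1}$$

*has $E_0[\hat\rho^2]\ge1/2$. Exactly one such estimator attains this bound, namely*

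$$\hat\rho=\frac12S_1S_2+\frac{(H_1+L_1-S_1)(H_2+L_2-S_2)}{2(1-2b)}.\tag{2}$$

PROOF. *An orthogonal basis.* Let $H,L,S$ be the high, low and final values of one standard Brownian motion $X$ on $[0,1]$. By the reflection principle, $H$ and $-L$ have the law of $|S|$, so $EH^2=EL^2=ES^2=1$. The variables

$$S,\qquad D\equiv H+L-S,\qquad R\equiv H-L$$

have the same linear span as $H,L,S$. The reflected path $-X(t)$ has high, low and final values $(-L,-H,-S)$, and the reversed path $X(1-t)-X(1)$ has $(H-S,L-S,-S)$. Hence

$$\begin{aligned}\text{reflection sends }(S,D,R)&\text{ to }(-S,-D,R),\\ \text{reversal sends }(S,D,R)&\text{ to }(-S,D,R).\end{aligned}\tag{3}$$

Both operations preserve the law of $X$, so any integrable variable whose sign is changed by one of them has mean zero. Therefore

$$ES=ED=E[SD]=E[SR]=E[DR]=0.\tag{4}$$

*The norm of $D$.* Let $T$ be exponential with mean 2, independent of $X$. If $\tau_z$ is the hitting time of the level $z$, optional stopping of $\exp(\pm X(t)-t/2)$ gives $P(\tau_z\le T)=Ee^{-\tau_z/2}=e^{-|z|}$.

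For $x,y>0$, let $p=p(x,y)$ be the probability that $X$ visits both $x$ and $-y$ by time $T$. It visits at least one of them with probability $e^{-x}+e^{-y}-p$, and when it first does so, the other is at distance $x+y$. By the strong Markov property and the lack of memory of $T$,

$$p=(e^{-x}+e^{-y}-p)\,e^{-(x+y)},\qquad\text{so}\qquad p=\frac{e^{-x}+e^{-y}}{1+e^{x+y}}.$$

By scaling, we also have $p=P(\sqrt T H\ge x,\,-\sqrt T L\ge y)$, whose integral over $x,y>0$ is $E[-THL]=-2E[HL]$. Putting $r=x+y$, integrating over $0<x<r$ and then putting $u=e^{-r}$, we obtain

$$-E[HL]=\int_0^\infty\frac{1-e^{-r}}{1+e^r}\,dr=\int_0^1\frac{1-u}{1+u}\,du=b.$$

Since $S+D=H+L$ and $E[SD]=0$,

$$ED^2=E(H+L)^2-ES^2=1-2b>0.\tag{5}$$

*The minimization.* By (4) and (5), the triple

$$\bigl(S,\ D/\sqrt{1-2b},\ R/\sqrt{ER^2}\bigr)$$

is orthonormal in $L^2$. Call it $(U_1,U_2,U_3)$ when formed from $X_1$, and $(V_1,V_2,V_3)$ when formed from $X_2$. The cross-quadratic estimators are exactly the sums

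$$\hat\rho=\sum_{j,k=1}^3a_{jk}U_jV_k.$$

When $\rho=\pm1$, we have $V=(\pm U_1,\pm U_2,U_3)$ by (3). When $\rho=0$, the triples $U$ and $V$ are independent, and their first two entries have mean zero. Thus

$$E_{\pm1}[\hat\rho]=\pm(a_{11}+a_{22})+a_{33},\qquad E_0[\hat\rho]=a_{33}(EU_3)^2,\tag{6}$$

and (1) holds if and only if $a_{11}+a_{22}=1$ and $a_{33}=0$. Independence also makes the nine products $U_jV_k$ orthonormal when $\rho=0$. So, under (1),

$$E_0[\hat\rho^2]=\sum_{j,k}a_{jk}^2=\frac12+\frac12(a_{11}-a_{22})^2+\sum_{j\ne k}a_{jk}^2.$$

This is at least $1/2$, with equality precisely when $a_{11}=a_{22}=1/2$ and all other coefficients vanish. The resulting estimator $\frac12(U_1V_1+U_2V_2)$ is (2). □

REMARK. (i) Since $EU_3>0$, it follows from (6) that any two of the three conditions in (1) imply the third. This explains why Rogers and Zhou (2008) need only two constraints in their optimization.

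(ii) The exponential time serves only to evaluate $ED^2$. The rest of the proof applies to any process for which $S,D,R$ have finite, nonzero second moments, $ES^2=1$, and the two sign changes in (3) preserve the law of $(S,D,R)$. Here $X_1$ and $X_2$ are copies of the process, $\rho=0$ must mean that they are independent, and $\rho=\pm1$ that $X_2=\pm X_1$. Theorem 1 then holds with $ED^2$ in place of $1-2b$, and the minimum is still $1/2$. This covers symmetric random walks and symmetric Lévy processes with $ES^2=1$ and $ED^2>0$.

(iii) If the Brownian constant is kept for such a process, the mean of (2) at $\rho=\pm1$ becomes

$$\pm\frac12\Bigl(1+\frac{ED^2}{1-2b}\Bigr).$$

The estimator is therefore biased there whenever $ED^2\ne1-2b$. This may be compared with the bias which Rogers and Zhou (2008) report in their variance gamma simulations.

**3. Conclusions.** We have proved the Rogers–Zhou theorem, including uniqueness and the value of the constant, without a table of moments, a matrix inversion, Lagrange multipliers or the joint density of the high and low. The proof also explains the factor of two. The return and the wick difference each give an estimator satisfying (1). At $\rho=0$, these two estimators are uncorrelated and have unit variance, so their average has variance $1/2$. The product of the ranges is excluded by unbiasedness, and the six mixed products can only add variance.

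## REFERENCES

FELLER, W. (1951). The asymptotic distribution of the range of sums of independent random variables. *Ann. Math. Statist.* **22** 427–432.

GARMAN, M. B. and KLASS, M. J. (1980). On the estimation of security price volatilities from historical data. *J. Business* **53** 67–78.

MEILIJSON, I. (2011). The Garman–Klass volatility estimator revisited. *REVSTAT* **9** 199–212.

PARKINSON, M. (1980). The extreme value method for estimating the variance of the rate of return. *J. Business* **53** 61–65.

POPOV, V. M. (2016). Correlation estimation using components of Japanese candlesticks. *Quant. Finance* **16** 1615–1630.

ROGERS, L. C. G. and SATCHELL, S. E. (1991). Estimating variance from high, low and closing prices. *Ann. Appl. Probab.* **1** 504–512.

ROGERS, L. C. G. and SHEPP, L. (2006). The correlation of the maxima of correlated Brownian motions. *J. Appl. Probab.* **43** 880–883.

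ROGERS, L. C. G. and ZHOU, F. (2008). Estimating correlation from high, low, opening and closing prices. *Ann. Appl. Probab.* **18** 813–823.

SIMSEK, Y. (2025). Spot regressions with candlesticks. Preprint, arXiv:2510.12911.
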